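# The Minimax Disparate Impact of Differentially Private Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with differential privacy (DP) can cost some groups much more accuracy than others. Tran, Dinh and Fioretto proposed to measure this effect by the *excessive risk gap*: the loss that privacy adds for a group, minus the loss that it adds for the population. This paper determines how much of that gap is unavoidable. Consider $L$-Lipschitz convex losses in dimension $d$, regularization $\lambda$, $n$ records and concentrated privacy parameter $\epsilon$. The minimax gap over all groups containing at least a fraction $p$ of the data is

$$\Theta\left(\frac{L^2}{\lambda}\min\left\{\frac{\sqrt d}{n\epsilon},\ \frac{\sqrt{\log(1/p)}}{n\epsilon}+\frac{d}{p\,n^2\epsilon^2}\right\}\right).$$

Thus the leading term for large $n$ is bounded independently of the dimension. Output perturbation, objective perturbation and full-batch private gradient descent can all miss this rate by a factor $\sqrt d$. A single gradient-based algorithm attains it for all groups and all $p$ at once, uses no group labels, and has optimal overall accuracy. The characterization extends to non-convex losses with a stable reference learner, where negative curvature enters through one additional, tight term.

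## 1 Introduction

An institution that replaces a learned model by a differentially private one accepts some loss of accuracy. That loss need not be shared evenly, and in experiments it often falls on groups that the model already served poorly [2].

Tran, Dinh and Fioretto [23] formalized the phenomenon through the excessive risk gap. Using second-order approximations, they related the gap of two standard algorithms to differences between the groups' gradients and Hessians. Their analysis raises a more basic question: *which part of the disparity is caused by privacy itself, and which part by the algorithms used to obtain it?*

This paper answers the question in the minimax sense. Its contributions are as follows.

1. It shows that mechanisms which only use sums of losses or of clipped gradients can have a gap of order $\sqrt d/(n\epsilon)$. This is the square root of the optimal average cost of privacy.
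2. It proves a lower bound on the gap of every private mechanism. For convex losses, the bound holds even if the mechanism knows the groups and is allowed to sacrifice accuracy.
3. It quantifies the additional disparity forced by non-convex losses.
4. It gives an algorithm that matches these lower bounds up to universal constants, simultaneously for every subset of the data, without observing a protected attribute.

The algorithm lets each record estimate, from privately released quantities, the loss it would have had under the non-private model. Training then penalizes deviations from these individual targets. All bounds are non-asymptotic.

## 2 Related work

Three lines of research are close to this paper.

The first compares specific private algorithms with their non-private counterparts. Besides [23], Esipova et al. [10] study the gradient misalignment caused by clipping, and Xu and Chen [24] study two-layer networks. The closest general guarantee is due to Mangold et al. [15]. For strongly convex objectives, they bound the change in group fairness through the distance between the two models, obtaining the rate $\tilde O(\sqrt d/(n\epsilon))$. Their distance bound gives the same rate for the excessive risk gap. Emelianov and Perrot [9] remove the dimension for output perturbation on binary linear classifiers. Theorem 2 shows that output perturbation cannot do so for general convex losses, and Theorem 5 shows that another algorithm can.

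The second line proves incompatibility results. These concern exact equal opportunity [7], accuracy on long-tailed distributions [22], unbiased mean estimation [13], and the errors introduced when released counts must be nonnegative [1, 26]. They do not determine the rate of the excessive risk gap. The tension between feasibility and bias found in [1, 26] does, however, motivate the construction in Section 6.

The third line privately minimizes the worst risk over known groups [25] or over all subpopulations of a given mass [16]. These objectives control the largest loss, but allow a group with a small loss to become much worse off. Here each group is compared with its own non-private loss, which is itself a sensitive function of the entire dataset.

## 3 Preliminaries

Datasets $D,D'$ of size $n$ are *adjacent* if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in A]\le e^\epsilon\Pr[\mathcal M(D')\in A]+\delta$ for all adjacent datasets and all events $A$. The sharpest statements use concentrated DP.

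**Definition 1** ([5]). A mechanism is *$\epsilon$-CDP* if the Rényi divergence of order $\alpha$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\alpha\epsilon^2/2$, for all $\alpha\ge1$ and all adjacent $D,D'$.

This notion is also called $(\epsilon^2/2)$-zCDP. The following facts are from [5].

- Adding $\mathcal N(0,(\Delta/\epsilon)^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\epsilon$-CDP.
- The values $\epsilon^2$ add under adaptive composition.
- For datasets differing in $m$ records, $\epsilon$ becomes $m\epsilon$.
- $\epsilon$-CDP implies $(\epsilon^2/2+\epsilon\sqrt{2\log(1/\delta)},\delta)$-DP for every $\delta>0$.

A function $f$ is *$\mu$-weakly convex* if $f+\frac\mu2\|\cdot\|^2$ is convex. This includes every function with a $\mu$-Lipschitz gradient. At each $\theta$, such an $f$ has a subgradient $g$, meaning that

$$f(u)\ge f(\theta)+\langle g,u-\theta\rangle-\tfrac\mu2\|u-\theta\|^2\quad\text{for all }u. \tag{1}$$

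If $f$ is $L$-Lipschitz, then $\|g\|\le L$. Norms are Euclidean, and $c,C$ denote positive universal constants.

## 4 Problem settings and goals

A record $z$ has a real-valued loss $\ell(\theta;z)$, with $\theta\in\mathbb R^d$. For $D=(z_1,\dots,z_n)$, write $\ell_i=\ell(\cdot;z_i)$ and

$$\mathcal L(\theta;D)=\frac1n\sum_{i=1}^n\ell_i(\theta)+\frac\lambda2\|\theta\|^2 .$$

A *problem* consists of a loss and a non-private reference learner $\theta^*=\theta^*(D)$.

**Assumption 1.** Every $\ell(\cdot;z)$ is $L$-Lipschitz and $\mu$-weakly convex, and $\|\theta^*(D)-\theta^*(D')\|\le\Delta$ for adjacent datasets.

The main example is *convex ERM* (empirical risk minimization), where $\mu=0$, $\lambda>0$ and $\theta^*$ minimizes $\mathcal L$. Strong convexity then gives $\Delta=2L/(\lambda n)$.

**Fairness.** Let $\tilde\theta=\mathcal M(D)$, assumed to have a finite second moment. Put

$$\Lambda_i=\ell_i(\tilde\theta)-\ell_i(\theta^*),\qquad e_i=\mathbb E\Lambda_i,\qquad e_S=\frac1{|S|}\sum_{i\in S}e_i .$$

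As in [23], the excessive risk of a group $S\subseteq[n]$ is $R_S=\mathbb E\mathcal L(\tilde\theta;D_S)-\mathcal L(\theta^*;D_S)$, and $R=R_{[n]}$. The regularizer cancels in $R_S-R$. The largest gap among groups of mass at least $p$ is therefore

$$\xi_p=\max_{|S|\ge pn}|R_S-R|=\max_{|S|\ge pn}|e_S-e_{[n]}| .$$

The maximum covers intersections of protected attributes, as well as groups that were never recorded.

The goal is to determine

$$\Xi(p)=\sup_{\text{problems}}\ \inf_{\mathcal M\ \epsilon\text{-CDP}}\ \sup_D\ \xi_p .$$

Here problems satisfy Assumption 1 with $\Delta=2L/(\lambda n)$, and $D$ ranges over the datasets on which $\theta^*(D)$ minimizes $\mathcal L(\cdot;D)$. For convex ERM these are all datasets. Write $N=n\epsilon$.

**Assumption 2.** $\epsilon\le1$, $N\ge100\sqrt d$ and $1/n\le p\le1/2$. For $(\epsilon,\delta)$-DP, also $0<\delta\le1/n$.

**Theorem 1.** *Under Assumption 2, for every $\mu\ge0$,*

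$$\Xi(p)=\Theta\left(\frac{L^2}{\lambda}\min\left\{\frac{\sqrt d}{N},\ \frac{\sqrt{\log(1/p)}}{N}+\Big(1+\frac\mu\lambda\Big)\frac{d}{pN^2}\right\}\right).$$

*One mechanism attains the upper bound for all $p$. For $(\epsilon,\delta)$-DP, the upper bound holds with $N/\sqrt{\log(1/\delta)}$ in place of $N$, and the lower bound for convex ERM holds unchanged.*

Sections 6 and 7 give the lower bounds, and Section 8 gives the upper bound. Appendix A contains all the proofs.

## 5 Warm up: mechanisms that aggregate the losses

Call a mechanism *aggregate* if its output distribution is unchanged when two records with zero loss are replaced by records with losses $\langle u,\theta\rangle$ and $-\langle u,\theta\rangle$. Output perturbation, objective perturbation and the exponential mechanism are aggregate, because they depend on $D$ only through $\mathcal L(\cdot;D)$. Full-batch noisy gradient descent is also aggregate, for any clipping bound, because opposite gradients remain opposite after clipping.

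**Theorem 2.** *Let Assumption 2 hold and let $\beta>0$. There is a convex ERM problem with $\beta$-smooth losses on which every aggregate $\epsilon$-CDP or $(\epsilon,\delta)$-DP mechanism has, for some dataset,*

$$\xi_p\ge c\,\frac{L^2}{\lambda}\min\left\{\frac{\sqrt d}{N},\ \frac\beta\lambda\cdot\frac d{N^2}\right\}.$$

The two terms have the orders of the distance bound of [15] and of the Hessian-trace estimate of [23]. No aggregate mechanism improves on them in the worst case. By Theorem 1, however, the optimal gap for constant $p$ and $N\ge d$ is $\Theta(L^2/(\lambda N))$. *For large $\beta$, aggregation costs a factor $\sqrt d$ that privacy does not require.*

## 6 Why is some unfairness unavoidable?

One might hope to close the gap completely, if necessary by degrading the groups that fare best. The next result rules this out.

**Theorem 3.** *Under Assumption 2, there is a convex ERM problem on which every $\epsilon$-CDP or $(\epsilon,\delta)$-DP mechanism has, for some dataset,*

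$$\xi_p\ge c\,\frac{L^2}{\lambda}\min\left\{\frac{\sqrt d}{N},\ \frac{\sqrt{\log(1/p)}}{N}+\frac{d}{pN^2}\right\}.$$

*For $p\le1/100$, the gap is attained within a fixed family of disjoint groups that may be revealed to the mechanism.*

In the construction, a few records determine where $\theta^*$ lies inside a small ball. One group is harmed whenever the model leaves that ball. A private model that stays inside must be biased, and other groups are affected by the bias.

Thus *a zero gap cannot be guaranteed even in one dimension*. When $N\gg d$, the unavoidable gap exceeds the optimal average cost of privacy, $L^2d/(\lambda N^2)$ [4], by a factor of order at least $N/d$.

## 7 Why does non-convexity increase unfairness?

For convex losses, Theorem 1 needs no bound on curvature. For non-convex losses, curvature matters even if the training objective is easy to optimize.

**Theorem 4.** *Let Assumption 2 hold. Each statement below holds for some problem with $L$-Lipschitz losses and $\Delta=2L/(\lambda n)$. The datasets in question have $\mathcal L(\theta;D)=\frac\lambda2\|\theta-\theta^*\|^2+\mathrm{const}$.*

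*(a) With $\mu$-weakly convex losses and $d\ge4$, every $\epsilon$-CDP mechanism has, for some dataset,*

$$\xi_p\ge c\,\frac{L^2}{\lambda}\min\left\{\frac{\sqrt d}{N},\ \frac\mu\lambda\cdot\frac{d}{pN^2}\right\}.$$

*(b) With no restriction on curvature, $\epsilon=1$ and $C\le d\le n$, every $(1,\delta)$-DP mechanism has $\xi_{1/2}\ge cL^2d^{1/6}/(\lambda n)$ for some dataset.*

The reason is cancellation. Convex losses lie above their tangents, so if their average is nearly linear on a region, most of them are nearly linear there. Non-convex losses can oscillate individually without affecting their average.

Part (b) shows that the effect persists under approximate DP. In the same regime, convex losses admit a gap of $O(L^2\log(1/\delta)/(\lambda n))$.

## 8 Mitigation solution

The obstacle to preserving $\ell_i(\theta^*)$ is that $\theta^*$ cannot be released. Evaluating $\ell_i$ at a noisy copy $y=\theta^*+\mathcal N(0,\sigma^2I)$ may err by $L\sigma\sqrt d$. An *affine* function evaluated at $y$ errs by only about $L\sigma$.

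Algorithm 1 therefore evaluates at $y$ the tangent of $\ell_i$ at a private pilot model. The regret bound of gradient descent shows that these tangents are, on average over the records, accurate at $\theta^*$. Set

$$\sigma=\frac{2\Delta}{\epsilon},\qquad \nu=16\mu+\frac{L}{\sigma N},\qquad \gamma=\nu d\sigma^2,\qquad T=\Big\lceil \frac{N^2}d\Big\rceil .$$

> **Algorithm 1: private training with individual targets**
>
> 1. Draw $y_0,y_1$ independently from $\mathcal N(\theta^*,\sigma^2I)$. Let $Q(\theta)=\frac\lambda2\|\theta\|^2+\frac\nu2\|\theta-y_0\|^2$.
> 2. Compute the pilot $\hat\theta=\mathrm{GD}(\ell_1,\dots,\ell_n)$.
> 3. For each record, take a subgradient $g_i$ of $\ell_i$ at $\hat\theta$ and define
> $$a_i(\theta)=\ell_i(\hat\theta)+\langle g_i,\theta-\hat\theta\rangle,\qquad \tau_i=a_i(y_1),\qquad \sigma_i=\sigma\|g_i\|,$$
> $$h_i(\theta)=\max\{\ell_i(\theta)-\tau_i,\ \tau_i-a_i(\theta)\},\qquad \psi_i(t)=\max_{j=0,1,\dots}w_{ij}\,(t-2\sigma_i\sqrt j)_+ ,$$
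> where $w_{ij}=\min\{1,2^j\gamma/\sigma_i\}$, and $w_{ij}=1$ if $\sigma_i=0$.
> 4. Return $\tilde\theta=\mathrm{GD}(\ell_1+\psi_1\circ h_1,\dots,\ell_n+\psi_n\circ h_n)$.
>
> **Subroutine $\mathrm{GD}(f_1,\dots,f_n)$.** Start at $\theta_1=\arg\min Q$. Let $\bar g(\theta)$ be the average of subgradients of the $f_i$ at $\theta$. For $t=1,\dots,T$, set
> $$\theta_{t+1}=\theta_t-\frac{2}{(\lambda+\nu)(t+1)}\Big(\bar g(\theta_t)+\nabla Q(\theta_t)+\mathcal N\big(0,\tfrac{64L^2T}{N^2}I\big)\Big).$$
> Return $\theta_t$, $t\le T$, with probability proportional to $t$.

Subgradients are selected by a fixed rule, separately for each record. The targets $\tau_i$ are never released. Only $O(\log(2+N/d))$ indices $j$ matter in $\psi_i$. Beyond computing $\theta^*$, the algorithm uses $O(nT)$ loss and subgradient evaluations.

The design draws on several earlier ideas. Deriving individual quantities from a public signal is the billboard principle of [12]. Fitting a feasible solution to noisy linear answers is the idea of the projection mechanism [19]. That regret bounds certify tangent approximations is known from [18], and the hinge penalties come from the tail-average formula of [21].

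Call $D$ *admissible* if

$$\mathcal L(\theta;D)\ge\mathcal L(\theta^*;D)-\mu\|\theta-\theta^*\|^2-\gamma\quad\text{for all }\theta. \tag{2}$$

This holds whenever $\theta^*$ is a stationary point or a $\gamma$-approximate minimizer.

**Theorem 5.** *Under Assumption 1, with any $\lambda\ge0$ and $\Delta>0$, Algorithm 1 is $\epsilon$-CDP. On every admissible dataset,*

$$R\le C\gamma,\qquad \mathbb E\|\tilde\theta-\theta^*\|^2\le Cd\sigma^2 .$$

*Moreover, for all $p\in(0,1]$ and $0\le K\le L$,*

$$\mathbb E\max_S\frac1{|S|}\sum_{i\in S}\big|\ell_i(\tilde\theta)-\ell_i(\theta^*)\big|\le C\Big(K\sigma\sqrt{\log(e/p)}+\frac\gamma p\Big), \tag{3}$$

*where $S$ ranges over all sets of at least $pn$ records whose losses are $K$-Lipschitz.*

Bound (3) is stronger than a bound on the gap. The group may be chosen after the model is released, and gains for some members cannot offset losses for others. The first term depends on the group's own gradient bound $K$, in line with the role that [23] assigns to input norms.

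For convex ERM, $\gamma=4L^2d/(\lambda N^2)$ is the optimal excess risk [4]. *The optimal gap and the optimal average accuracy can therefore be attained together.*

The improvement also matters in high dimension. Suppose $d\ge N$ and take $\lambda=L\sqrt d/(BN)$, the usual choice for competing with models of norm $B$. The distance bound is then of order $LB$ and does not decrease with $n$. For constant $p$, bound (3) is $O(LB\sqrt d/N)$.

Write $\Gamma(p)=L\sigma\sqrt{\log(e/p)}+\gamma/p$. The guarantee transfers to unseen individuals with no additional sampling term.

**Corollary 1.** *Suppose that all datasets are admissible, $D\sim\mathcal D^n$, $n\ge2$ and $\epsilon\le1/(3\sqrt{\log n})$. Then*

$$\mathbb E\sup_{A:\,\mathcal D(A)\ge p}\ \mathbb E_{z\sim\mathcal D}\Big[\,|\ell(\tilde\theta;z)-\ell(\theta^*;z)|\ \Big|\ z\in A\Big]\le C\,\Gamma(p).$$

It also controls decisions, and hence changes in group-wise error and acceptance rates.

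**Corollary 2.** *Consider binary classification in which a record is classified correctly exactly when its loss is below a threshold $\ell^\circ$. Let $D$ be admissible, $|S|\ge pn$ and $t>0$. The expected fraction of $S$ on which $\tilde\theta$ and $\theta^*$ disagree is at most*

$$\frac{|\{i\in S:|\ell_i(\theta^*)-\ell^\circ|\le t\}|}{|S|}+\frac{C\,\Gamma(p)}t .$$

## 9 Limitations and conclusions

This paper determined the minimax excessive risk gap of private ERM. For convex losses, the gap is governed by a dimension-free term and by the average cost of privacy divided by the group's mass. The larger disparities of aggregate mechanisms can be removed without group labels. Disparities due to negative curvature cannot always be removed.

The results have several limitations. The rates are worst-case, and very smooth losses can admit smaller gaps. The non-convex upper bound requires a reference learner of known sensitivity, which is generally unavailable for deep networks. Under approximate DP, the convex bounds match up to factors of $\log(1/\delta)$, while the exact non-convex dependence on $d$ remains open. Theorem 2 does not cover mini-batch DP-SGD. Finally, the constants have not been optimized and the algorithm has not been evaluated experimentally.

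## A Missing proofs

### A.1 Tools for the lower bounds

In Sections A.1–A.4, Assumption 2 holds and *private* means either $\epsilon$-CDP or $(\epsilon,\delta)$-DP.

**Normalization.** It suffices to take $L=\lambda=1$. Replacing a normalized loss $\ell(\theta)$ by $\frac{L^2}\lambda\ell(\lambda\theta/L)$ multiplies gaps by $L^2/\lambda$ and curvatures by $\lambda$.

**Group sizes.** The numbers $e_i-e_{[n]}$ sum to zero. Let $\Sigma$ be the sum of their absolute values. Their sum over any set has absolute value at most $\Sigma/2$. Equality holds for the set of nonnegative terms and for its complement, one of which has at least $n/2$ elements. Hence

$$\xi_{1/2}\ge\frac{\Sigma}{2n}\ge\frac{\xi_{1/100}}{100}. \tag{4}$$

Since $\xi_p$ is nonincreasing in $p$ and $n\ge100$, it suffices to treat $p\le1/100$. Put $s=\lceil pn\rceil\le2pn$.

A *neutral* record has zero loss. If the dataset has at least $s$ neutral records, then $|e_{[n]}|\le\xi_p$, and so

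$$|e_S|\le2\xi_p\quad\text{whenever }|S|\ge s. \tag{5}$$

**A fingerprinting bound.** For $1\le k\le d$, define

$$m=\max\Big\{1,\Big\lfloor\frac{\sqrt k}{50\epsilon}\Big\rfloor\Big\},\qquad r=\frac mn,\qquad \mathcal X_k=\{\pm1/\sqrt k\}^k .$$

Then $\sqrt k/(100N)\le r\le1/100$. For $x\in\mathcal X_k^m$, let $\bar x$ be the average of its $m$ entries. The next lemma adapts the fingerprinting arguments of [6, 8, 20].

**Lemma 1.** *If $W$ is a private map from $\mathcal X_k^m$ to the unit ball of $\mathbb R^k$, then some $x$ satisfies $\langle\bar x,\bar x-\frac32\mathbb EW(x)\rangle\ge\frac16$.*

*Proof.* Suppose first that $m=1$. The laws of $W(x)$ and $W(-x)$ are within total variation $1/2$. For CDP this follows from Pinsker's inequality. For approximate DP it follows from the bound $(e^\epsilon-1+2\delta)/(e^\epsilon+1)$. The average of $\langle x,\mathbb EW(x)\rangle$ over the two inputs is therefore at most $1/2$, which proves the claim.

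Now let $m\ge2$, so that $m\epsilon\le\sqrt k/50$. Draw $q$ uniformly from $[-1,1]^k$. Given $q$, draw independent $X_1,\dots,X_m\in\{\pm1\}^k$ with independent coordinates and mean $q$. Set $x_i=X_i/\sqrt k$ and $F_i=\langle W(x),X_i-q\rangle$.

Define $F_i'$ in the same way, but run $W$ with its $i$-th input resampled. Then $\mathbb EF_i'=0$ and $\mathbb EF_i'^2\le1$. Both variables are bounded in absolute value by $2\sqrt k$. Under CDP, the $\chi^2$-divergence between their laws is at most $e^{\epsilon^2}-1$, so $\mathbb EF_i\le\sqrt{e^{\epsilon^2}-1}$. Under approximate DP, treating positive and negative parts separately gives $\mathbb EF_i\le(e^\epsilon-1)\mathbb E|F_i'|+4\sqrt k\,\delta$. In both cases $\mathbb EF_i\le3\epsilon$.

Let $f_j(q)=\mathbb E[W_j\mid q]$. Differentiating the product distribution gives

$$(1-q_j^2)\,\partial_jf_j(q)=\mathbb E\Big[W_j\sum_i(X_{ij}-q_j)\,\Big|\,q\Big].$$

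Integrating by parts and summing over $j$ yields $2\mathbb E\langle W,q\rangle=\sum_i\mathbb EF_i$. Consequently,

$$\sqrt k\,\mathbb E\langle W,\bar x\rangle=\Big(\frac12+\frac1m\Big)\sum_i\mathbb EF_i\le3m\epsilon\le\frac{3\sqrt k}{50}.$$

Also $\mathbb E\|\bar x\|^2\ge\mathbb E\|q\|^2/k=1/3$. The quantity in the lemma thus has mean at least $1/3-9/100>1/6$. ∎

**The hard records.** Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$. A *driver* with vector $u$, $\|u\|\le1$, has loss $-\langle u,\theta\rangle$. A *guard* has loss

$$P(\theta)=\begin{cases}(\|\theta\|-r)_+^2/(2r),&\|\theta\|\le2r,\\ \|\theta\|-3r/2,&\|\theta\|>2r.\end{cases}$$

This function is convex, $1$-Lipschitz and $(1/r)$-smooth. It vanishes for $\|\theta\|\le r$ and satisfies $P(\theta)\ge(\|\theta\|-3r/2)_+$.

**Lemma 2.** *Let the first $m$ records be drivers with vectors $x\in\mathcal X_k^m$. Fix the other records so that their losses sum to a nonnegative multiple of $P$. Then the minimizer of $\mathcal L$ is $\theta^*=r\bar x$. For every private mechanism, some $x$ satisfies*

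$$\langle\bar x,\theta^*-\mathbb E\tilde\theta\rangle+\mathbb EP(\tilde\theta)\ge r/6 .$$

*Proof.* The point $r\bar x$ minimizes both $\frac12\|\theta\|^2-r\langle\bar x,\theta\rangle$ and $P$.

Let $\Pi$ be the projection onto the ball of radius $3r/2$. Apply Lemma 1 to the first $k$ coordinates of $\frac2{3r}\Pi\tilde\theta$. This gives an $x$ with $\langle\bar x,\theta^*-\mathbb E\Pi\tilde\theta\rangle\ge r/6$. Finally, $\|\tilde\theta-\Pi\tilde\theta\|\le P(\tilde\theta)$ and $\|\bar x\|\le1$. ∎

### A.2 Proof of Theorem 2

Take $k=d$ and $\alpha=\min\{1,\beta r\}$. Use $m$ drivers, $s$ records with the $\beta$-smooth loss $\alpha P$, and neutral records elsewhere. Choose $x$ by Lemma 2.

Now replace $2s$ neutral records by $s$ records with loss $\langle\bar x,\theta\rangle$ and $s$ records with loss $-\langle\bar x,\theta\rangle$. Neither $\theta^*$ nor the law of $\tilde\theta$ changes, and at least $s$ neutral records remain. By (5), on the new dataset,

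$$\frac r6\le\langle\bar x,\theta^*-\mathbb E\tilde\theta\rangle+\mathbb EP(\tilde\theta)\le2\xi_p+\frac{2\xi_p}\alpha .$$

Thus $\xi_p\ge\min\{r,\beta r^2\}/24$, where $r\ge\sqrt d/(100N)$. ∎

### A.3 Proof of Theorem 3

*First construction.* Take $k=\min\{d,\lfloor\log_{100}(1/p)\rfloor\}\ge1$. Symmetrizing a $1/2$-net gives a set $\mathcal U=-\mathcal U$ of at most $2\cdot5^k$ unit vectors such that $\max_{u\in\mathcal U}\langle u,b\rangle\ge\|b\|/2$ for all $b\in\mathbb R^k$.

Use $m$ drivers, $s$ guards, and $s$ records with loss $\langle u,\theta\rangle$ for each $u\in\mathcal U$. All other records are neutral. There are at least $s$ of them, because

$$m+(2\cdot5^k+2)s\le\frac n{100}+\frac{2(2\cdot5^k+2)}{100^k}\,n\le n .$$

The losses indexed by $\mathcal U$ cancel, so Lemma 2 applies. Let $b$ consist of the first $k$ coordinates of $\theta^*-\mathbb E\tilde\theta$. By (5), $\mathbb EP(\tilde\theta)\le2\xi_p$ and $\|b\|\le4\xi_p$. Hence

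$$\xi_p\ge\frac r{36}\ge\frac{c\min\{\sqrt d,\sqrt{\log(1/p)}\}}N .$$

*Second construction.* Take $k=d$. Use $m$ drivers, $s$ guards and neutral records elsewhere. Let $S$ consist of the drivers, padded with neutral records to size $\max\{m,s\}$. For the $x$ of Lemma 2, inequality (5) gives

$$2\xi_p\ge e_S=\frac m{|S|}\langle\bar x,\theta^*-\mathbb E\tilde\theta\rangle\ge\frac m{|S|}\Big(\frac r6-2\xi_p\Big).$$

Since $\min\{1,r/(2p)\}\le m/|S|\le1$,

$$\xi_p\ge\frac r{24}\min\Big\{1,\frac r{2p}\Big\}\ge c\min\Big\{\frac{\sqrt d}N,\frac d{pN^2}\Big\}.$$

The larger of the two bounds proves the theorem. Each construction uses only disjoint groups at fixed positions, including one group of $s$ neutral records. ∎

### A.4 Proof of Theorem 4

In both parts, the reference learner returns $1/n$ times the sum of the drivers' vectors. Its sensitivity is at most $2/n$.

**Part (a).** The first step is a packing argument in the style of [5, 11]. Take $m,r$ as above with $k=d$. Let $\mathcal V$ be a $1/2$-separated set of $2^d$ points in the unit ball, which exists by a volume argument.

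The bump $\omega(u)=(1-16\|u\|^2)_+^2$ is $16$-Lipschitz and $128$-smooth, and it vanishes for $\|u\|\ge1/4$. Draw independent, uniformly random functions $\chi_1,\dots,\chi_s:\mathcal V\to\{\pm1\}$ and put

$$\phi_j(u)=\sum_{v\in\mathcal V}\chi_j(v)\,\omega(u-v).$$

The supports of the bumps have disjoint interiors. So $\phi_j$ is $16$-Lipschitz and $128$-smooth, takes values in $[-1,1]$, and vanishes for $\|u\|\ge5/4$.

Let $H(u)=\|u\|^2/2$ for $\|u\|\le2$, and $H(u)=2\|u\|-2$ otherwise. The functions $128H\pm\phi_j$ are $272$-Lipschitz. They are convex because they are locally convex on each of the open sets $\{\|u\|<2\}$ and $\{\|u\|>5/4\}$.

Set $\alpha=\min\{1,\mu r/(4p)\}$ and draw $v$ uniformly from $\mathcal V$, independently of the $\chi_j$. The dataset consists of:

- $m$ drivers, each with vector $v$;
- for each $j\le s$, a pair of records with losses $\frac{\alpha r}{272}(128H\pm\phi_j)(\theta/r)$;
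- $n'=n-m-2s\ge n/2$ records with loss $-\frac{256\,s\alpha r}{272\,n'}H(\theta/r)$.

Since $s/n'\le4p$, the last loss is $1$-Lipschitz and $(4p\alpha/r)$-weakly convex, with $4p\alpha/r\le\mu$. The non-driver losses sum to zero. Hence $\mathcal L$ has the stated form, with $\theta^*=rv$.

Let $\hat v$ be a point of $\mathcal V$ nearest to $\tilde\theta/r$, and let $A_j$ be the event $\chi_j(\hat v)\ne\chi_j(v)$. Consider the modified experiment in which pair $j$ is replaced by two neutral records, and write $\Pr'$ for its probabilities.

Given the functions $\chi$, changing $v$ changes only $m$ records. Group privacy therefore bounds the conditional mutual information between $v$ and the output by $m^2\epsilon^2/2\le\max\{1/2,d/5000\}$. For $d\ge4$, Fano's inequality gives

$${\Pr}'[\hat v=v]\le\frac{\max\{1/2,d/5000\}+\log2}{d\log2}\le\frac12 .$$

In this experiment $\chi_j$ is independent of $(v,\hat v)$, so $\Pr'[A_j]\ge1/4$.

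The two experiments differ in two records, so their Rényi divergence of order $2$ is at most $4$. By Cauchy–Schwarz, in the original experiment,

$$\Pr[A_j]\ge e^{-4}\,{\Pr}'[A_j]^2\ge e^{-4}/16 .$$

Let $S$ contain, from each pair $j$, the record with sign $-\chi_j(v)$. Let $S'$ contain the other record of each pair. The terms involving $H$ cancel between these groups, and $\phi_j(v)=\chi_j(v)$. Thus

$$2\xi_p\ge e_S-e_{S'}=\frac{2\alpha r}{272\,s}\sum_{j=1}^s\mathbb E\big[1-\chi_j(v)\phi_j(\tilde\theta/r)\ \big|\ v,\chi\big].$$

Each integrand is nonnegative. It is at least $1$ on $A_j$, because $\phi_j(\tilde\theta/r)=\chi_j(\hat v)\,\omega(\tilde\theta/r-\hat v)$. Averaging over $v$ and $\chi$ shows that some dataset has

$$\xi_p\ge c\,\alpha r=c\min\{r,\mu r^2/(4p)\}.$$

**Part (b).** The proof uses the restricted isometry theorem [3] in the following form. If $d\ge Ct\log J$, with $J\ge2$, there are $J$ unit vectors $u_a\in\mathbb R^d$ such that $\|\sum_ah_au_a\|\ge\|h\|/2$ for every $t$-sparse $h\in\mathbb R^J$.

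Take $k=\lfloor c_0d^{2/3}\rfloor$ for a small constant $c_0\le1/4$. Since $\epsilon=1$, the corresponding $m$ satisfies $\sqrt k/100\le m\le\sqrt k$. The theorem therefore supplies vectors $(u_a)_{a\in\mathcal X_k}$ for sparsity $t=2m$.

For $x\in\mathcal X_k^m$, use drivers with vectors $u_{x_1},\dots,u_{x_m}$, so that $\theta^*(x)=\frac1n\sum_iu_{x_i}$. Let $h$ be the difference between the histograms of $x$ and $x'$. It is $2m$-sparse, so for every coordinate $j\le k$,

$$\sqrt k\,|\bar x_j-\bar x'_j|\le\frac{\|h\|_1}m\le\sqrt{\frac2m}\,\|h\|\le\frac{3n}{\sqrt m}\|\theta^*(x)-\theta^*(x')\| .$$

Thus $\phi_j(\theta^*(x))=\sqrt k\,\bar x_j$ is well defined and $(3n/\sqrt m)$-Lipschitz. A real-valued Lipschitz function extends to $\mathbb R^d$ with the same constant [17]. Take such an extension and truncate it to $[-1,1]$.

For each $j$ and each sign, add $\lfloor n/(4k)\rfloor$ records with loss $\pm\frac{\sqrt m}{3n}\phi_j$. These records number between $n/4$ and $n/2$, and their losses cancel. All remaining records are neutral.

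Lemma 1, applied to $W=\frac2{3\sqrt k}(\phi_j(\tilde\theta))_{j\le k}$, gives an $x$ with

$$\frac1k\sum_{j=1}^k\big|\phi_j(\theta^*)-\mathbb E\phi_j(\tilde\theta)\big|\ge\frac16 .$$

Two records with opposite losses contribute at least $2|e_i|$ to $\Sigma$. By (4), $\xi_{1/2}\ge\sqrt m/(144n)\ge c\,d^{1/6}/n$. ∎

### A.5 Proof of Theorem 5

Write $\Psi_i=\psi_i\circ h_i$, and let a bar denote an average over the records.

The function $h_i$ is a maximum of two $L$-Lipschitz, $\mu$-weakly convex functions, so it has both properties. The same is true of $\Psi_i$, which is the maximum of $0$ and the functions $w_{ij}(h_i-2\sigma_i\sqrt j)$, with $0<w_{ij}\le1$. Hence both calls to GD use $2L$-Lipschitz losses.

**Privacy.** Each of $y_0,y_1$ is $(\epsilon/2)$-CDP. Given the earlier outputs, the $i$-th loss in either call to GD depends only on $z_i$. Each average subgradient thus has sensitivity at most $4L/n$, and each step is $\epsilon/(2\sqrt T)$-CDP. Each call is therefore $(\epsilon/2)$-CDP, and the four components compose to $\epsilon$-CDP.

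The utility proof starts from the weighted regret bound of [14], stated before any convexity of the losses is used.

**Lemma 3.** *Fix $y_0$ and $2L$-Lipschitz losses. For every fixed $u$, the output $\theta$ of GD satisfies*

$$\mathbb E\big[\langle\bar g(\theta),\theta-u\rangle+Q(\theta)-Q(u)\big]\le544\gamma .$$

*Proof.* Let $\kappa=\lambda+\nu$ and $\eta_t=2/(\kappa(t+1))$. Let $\tilde g_t$ be $\bar g(\theta_t)$ plus the noise of step $t$. Then $\mathbb E\|\tilde g_t\|^2\le M^2:=4L^2+64L^2dT/N^2$.

Since $\nabla Q(\theta_1)=0$ and

$$\nabla Q(\theta_{t+1})=(1-\kappa\eta_t)\nabla Q(\theta_t)-\kappa\eta_t\tilde g_t,\qquad 0<\kappa\eta_t\le1,$$

induction gives $\mathbb E\|\nabla Q(\theta_t)\|^2\le M^2$. The update direction therefore has second moment at most $4M^2$.

Let $\rho_t$ be the expectation in the lemma with $\theta_t$ in place of $\theta$, and let $d_t=\mathbb E\|\theta_t-u\|^2$. Expand $d_{t+1}$ and use $\langle\nabla Q(\theta),\theta-u\rangle=Q(\theta)-Q(u)+\frac\kappa2\|\theta-u\|^2$. This gives

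$$\rho_t\le\frac\kappa4\big[(t-1)d_t-(t+1)d_{t+1}\big]+\frac{4M^2}{\kappa(t+1)} .$$

After multiplication by $t$, the bracket telescopes. Hence

$$\frac{\sum_tt\rho_t}{\sum_tt}\le\frac{8M^2}{\kappa(T+1)}\le\frac{544L^2d}{\nu N^2}\le544\gamma,$$

where the last step uses $\nu\ge L/(\sigma N)$. ∎

By admissibility,

$$V(\theta):=\mathcal L(\theta;D)-\mathcal L(\theta^*;D)+\mu\|\theta-\theta^*\|^2+\gamma\ge0 .$$

Use $\|\theta-y_0\|^2\ge\frac12\|\theta-\theta^*\|^2-\|y_0-\theta^*\|^2$ and $\nu\ge16\mu$. For every $\theta$,

$$(\bar\ell+Q)(\theta)-(\bar\ell+Q)(\theta^*)\ge V(\theta)+\Big(\mu+\frac\nu8\Big)\|\theta-\theta^*\|^2-\big(\gamma+\nu\|y_0-\theta^*\|^2\big). \tag{6}$$

The last parenthesis has expectation $2\gamma$.

**Step 1: the tangents are accurate at $\theta^*$.** By (1),

$$B_i:=\ell_i(\theta^*)-a_i(\theta^*)+\tfrac\mu2\|\hat\theta-\theta^*\|^2\ge0 .$$

By the definition of $a_i$,

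$$\langle\bar g(\hat\theta),\hat\theta-\theta^*\rangle=\bar\ell(\hat\theta)-\bar\ell(\theta^*)+\bar B-\tfrac\mu2\|\hat\theta-\theta^*\|^2 .$$

Substitute this into Lemma 3 with $u=\theta^*$, and apply (6) and $V\ge0$:

$$\mathbb E\Big[\bar B+\frac\nu8\|\hat\theta-\theta^*\|^2\Big]\le546\gamma. \tag{7}$$

**Step 2: the penalty is small at $\theta^*$.** Let $G_i=\tau_i-a_i(\theta^*)=\langle g_i,y_1-\theta^*\rangle$. The pilot does not use $y_1$, so conditionally on $\hat\theta$ the variable $G_i$ is $\mathcal N(0,\sigma_i^2)$.

Both terms defining $h_i(\theta^*)$ are at most $B_i+|G_i|$. Since $\psi_i$ is nondecreasing and $1$-Lipschitz,

$$\Psi_i(\theta^*)\le B_i+\psi_i(|G_i|).$$

A standard normal $Z$ satisfies $\mathbb E(|Z|-a)_+\le e^{-a^2/2}$ for $a\ge0$. Bounding the maximum in $\psi_i$ by a sum gives, for $\sigma_i>0$,

$$\mathbb E\big[\psi_i(|G_i|)\mid\hat\theta\big]\le\sum_{j\ge0}\frac{2^j\gamma}{\sigma_i}\,\sigma_ie^{-2j}\le2\gamma .$$

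For $\sigma_i=0$ the left side is zero. Together with (7),

$$\mathbb E\bar\Psi(\theta^*)\le548\gamma. \tag{8}$$

**Step 3: the penalty is small at $\tilde\theta$.** The losses $\ell_i+\Psi_i$ are $2\mu$-weakly convex. In the second call to GD, inequality (1) therefore gives

$$\langle\bar g(\tilde\theta),\tilde\theta-\theta^*\rangle\ge(\bar\ell+\bar\Psi)(\tilde\theta)-(\bar\ell+\bar\Psi)(\theta^*)-\mu\|\tilde\theta-\theta^*\|^2 .$$

Apply Lemma 3 conditionally on $(y_0,y_1,\hat\theta)$, followed by (6) and (8):

$$\mathbb E\Big[V(\tilde\theta)+\bar\Psi(\tilde\theta)+\frac\nu8\|\tilde\theta-\theta^*\|^2\Big]\le1094\gamma. \tag{9}$$

All three terms are nonnegative. Thus $R\le\mathbb EV(\tilde\theta)\le C\gamma$ and $\mathbb E\|\tilde\theta-\theta^*\|^2\le C\gamma/\nu=Cd\sigma^2$.

**Step 4: all groups are controlled.** By (1), $\ell_i(\theta)\ge a_i(\theta)-\frac\mu2\|\theta-\hat\theta\|^2$. Hence, for all $\theta$ and $j$,

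$$|\ell_i(\theta)-\tau_i|\le h_i(\theta)+\frac\mu2\|\theta-\hat\theta\|^2\le2\sigma_i\sqrt j+\frac{\Psi_i(\theta)}{w_{ij}}+\frac\mu2\|\theta-\hat\theta\|^2 .$$

Take $j=\lceil\log_2(1/p)\rceil$. If $\ell_i$ is $K$-Lipschitz, then $\sigma_i\le K\sigma$ and $1/w_{ij}\le1+pK\sigma/\gamma$. Applying the last display at $\tilde\theta$ and at $\theta^*$ gives

$$|\Lambda_i|\le4K\sigma\sqrt j+U_i, \tag{10}$$

where

$$U_i=\Big(1+\frac{pK\sigma}\gamma\Big)\big(\Psi_i(\tilde\theta)+\Psi_i(\theta^*)\big)+\frac\mu2\big(\|\tilde\theta-\hat\theta\|^2+\|\theta^*-\hat\theta\|^2\big)\ge0 .$$

By (7)–(9) and $\mu\le\nu/16$,

$$\mathbb E\bar U\le C(\gamma+pK\sigma). \tag{11}$$

For every eligible $S$, inequality (10) gives $\frac1{|S|}\sum_{i\in S}|\Lambda_i|\le4K\sigma\sqrt j+\bar U/p$. The right side does not depend on $S$. Taking the maximum and then the expectation proves (3). ∎

### A.6 Proofs of the corollaries

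**Corollary 1.** The condition on $\epsilon$ makes Algorithm 1, denoted $\mathcal M$, a $(1,n^{-2})$-DP mechanism. If $\pi,\pi'$ are its output laws on adjacent datasets, the measure $(\pi-e\pi')_+$ has mass at most $n^{-2}$ and is dominated by $\pi$. By Cauchy–Schwarz, every $f\ge0$ satisfies

$$\mathbb E_\pi f\le e\,\mathbb E_{\pi'}f+\tfrac1n\sqrt{\mathbb E_\pi f^2}. \tag{12}$$

Draw a fresh $z\sim\mathcal D$, and let $D^i$ be $D$ with $z_i$ replaced by $z$. Put $t=4L\sigma\sqrt{\lceil\log_2(1/p)\rceil}$ and

$$f_i(\theta)=\big(|\ell(\theta;z)-\ell(\theta^*(D^i);z)|-t\big)_+ .$$

The pair $(D^i,z)$ has the same law as $(D,z_i)$. Hence (10) and (11), with $K=L$, give

$$\frac1n\sum_i\mathbb Ef_i(\mathcal M(D^i))\le C(\gamma+pL\sigma).$$

Also $f_i(\tilde\theta)\le L\|\tilde\theta-\theta^*(D)\|+L\Delta$, whose root mean square is at most $CL\sigma\sqrt d\le Cn\gamma$. Applying (12) conditionally on $(D,z)$ and averaging yields

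$$\frac1n\sum_i\mathbb Ef_i(\tilde\theta)\le C(\gamma+pL\sigma).$$

Finally, sensitivity gives

$$|\ell(\tilde\theta;z)-\ell(\theta^*(D);z)|\le t+L\Delta+\frac1n\sum_if_i(\tilde\theta).$$

Conditioning on any event $\{z\in A\}$ of mass at least $p$ multiplies the mean of the last, nonnegative term by at most $1/p$. Since $\Delta\le\sigma$, the claim follows. ∎

**Corollary 2.** Suppose the two models disagree on record $i$. Then $\ell^\circ$ lies between their losses, so $|\Lambda_i|\ge|\ell_i(\theta^*)-\ell^\circ|$. Thus either $|\ell_i(\theta^*)-\ell^\circ|\le t$ or $|\Lambda_i|>t$. Markov's inequality and (3) bound the expected fraction of records of the second kind. ∎

### A.7 Proof of Theorem 1

With $\Delta=2L/(\lambda n)$, the parameters of Algorithm 1 are

$$\sigma=\frac{4L}{\lambda N},\qquad\gamma=\Big(4+\frac{256\mu}\lambda\Big)\frac{L^2d}{\lambda N^2}.$$

Every dataset in the definition of $\Xi(p)$ is admissible. Since $\xi_p\le2\max_{|S|\ge pn}|e_S|$, inequality (3) gives $\xi_p\le C\,\Gamma(p)$. The distance bound in Theorem 5 also gives $\xi_p\le CL\sigma\sqrt d$. Together these prove the upper bound. For $(\epsilon,\delta)$-DP, run the algorithm with parameter $\epsilon/(2\sqrt{\log(1/\delta)})$.

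For $d\ge4$, the lower bound follows from Theorems 3 and 4(a), using $\min\{a,b+b'\}\le\min\{a,b\}+\min\{a,b'\}$. For $d<4$, Theorem 3 alone gives $cL^2\sqrt d/(\lambda N)$. The approximate-DP lower bound for convex ERM is part of Theorem 3. ∎
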